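# LATER RISKS, MORE COLUMNS: A RANK PROOF OF FROZEN-RISK IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Local Tests, Long Horizons* determines when exact one-step statistics fix the multi-step risks of a Markov kernel with known transition zeros. We prove it at full strength by one dimension count. Matching the first $H$ risk vectors amounts to matching $H$ additional one-step statistics, so the matching kernels lie in an affine subspace whose codimension is a sum of rank differences. This gives sufficiency, necessity, and the separating kernels together, with no projection or perturbation to construct. The count also covers boundary kernels and shows that, when the criterion fails, almost every compatible kernel is a witness. Two further short arguments give the exact first ambiguous horizon for a fixed initial law and reprove the same paper's sharp marginal-ambiguity interval.

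## 1 INTRODUCTION

Consider an evaluator who resets a memory to each possible error pattern and records how many errors one update leaves behind. Many update rules produce the same table. The evaluator wants to know whether they also produce the same risk after repeated use.

Anonymous (n.d.), called *the source paper* below, answers this with a support-aware continuation criterion, its Theorem 2. We ask three questions about that result. Can one argument give both directions? How many kernels witness a failure? What changes when only one initial law matters?

The first answer is our main contribution. The equations $P^hL=K^hL$ are polynomial in the unknown kernel $P$. Imposed together for $h=1,\dots,H$, they are equivalent to linear equations, because they say only that $P$ sends each of $L,KL,\dots,K^{H-1}L$ to its successor. The theorem then asks whether appending these vectors to the feature matrix raises its rank on some row support.

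The second answer comes from the same count: if the rank rises, the kernels that still match $K$ form a null set. The third is a formula that adds the time needed to reach a row to the time at which that row's rank first rises.

The criterion belongs to the source paper, and its proof there is already short. Our simplification removes the construction of witnesses and the separate treatment of the two directions. No result of the source paper is used in our proofs.

## 2 Related work

The closest work is the source paper's Appendix B.1, the only earlier proof of the supported criterion that we know. Its sufficient direction follows value-directed compression and value equivalence (Poupart & Boutilier, 2002; Grimm et al., 2020).

We take our viewpoint from system identification. There, the matrices consistent with a trajectory are the solutions of a linear equation, and a rank condition decides uniqueness (van Waarde et al., 2020; see also Stanhope et al., 2014). We treat the sequence of risk vectors as such a trajectory. Counting constraints on transition models also has precedents. Grimm et al. (2020) bound the dimension of a value-equivalence class. Letcher et al. (2026) recover kernels from values through rowwise linear systems, including under known supports. Appendix A compares the two proofs and credits the remaining ingredients.

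## 3 Model and notation

Let $\mathcal E$ be a finite state space, $K$ a stochastic matrix on it, and $L\in\mathbb R^{\mathcal E}$ a loss. Entry $e$ of $K^hL$ is the risk at horizon $h$ from state $e$. A test reveals $KF$, where the feature matrix $F$ has $\mathbf 1$ among its columns. Row $e$ is known to be supported in a set $S_e$. Define the affine space

$$\mathcal A=\{X\in\mathbb R^{\mathcal E\times\mathcal E}:\ XF=KF,\ \ X(e,y)=0\text{ for }y\notin S_e\}.$$

Its members have unit row sums. The *compatible kernels* $\mathcal C$ are its nonnegative members. Let $\mathcal C^\circ\subseteq\mathcal C$ consist of those with $X(e,y)>0$ whenever $y\in S_e$. These are strict inequalities, so $\mathcal C^\circ$ is open in $\mathcal A$.

We keep the source paper's conventions. Supports are *effective*: for each $y\in S_e$, some compatible kernel has a positive $(e,y)$ entry. The relative interior of $\mathcal C$ is then $\mathcal C^\circ$. Writing $|_{S_e}$ for restriction to the rows indexed by $S_e$, put

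$$\mathcal V_S=\{v\in\mathbb R^{\mathcal E}:\ v|_{S_e}\in\operatorname{col}(F|_{S_e})\text{ for all }e\}.$$

## 4 When do one-step statistics fix later risks?

### 4.1 Marginal tables leave a whole interval

The source paper motivates its criterion with the following example. We keep its numbering for Theorems 1 and 2.

**Theorem 1 (Risk range under marginal tests; Anonymous, n.d.).** *Let $\mathcal E=\{0,1\}^d$ with $d\ge2$, let $L(e)=|e|/d$, and suppose $0<\epsilon\le(d-1)/d$ and $\epsilon\le b\le1$. Consider all kernels under which every output bit has mean $\epsilon+(b-\epsilon)\prod_i e_i$ at input $e$. From the zero state, their risks at any horizon $H\ge1$ form exactly the interval*

$$\left[\epsilon,\ \frac{\epsilon\{1-(b-\epsilon)^H\}}{1-b+\epsilon}\right].$$

Appendix D replaces the source's linear-programming bound with the inequality $\prod_i e_i\le L(e)$. One family of kernels attains every point of the interval.

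### 4.2 Identification is an equality of ranks

**Theorem 2 (Supported continuation criterion; Anonymous, n.d.).** *Let $K\in\mathcal C^\circ$ and $H\ge1$. The following are equivalent.*

1. *$P^hL=K^hL$ for all $P\in\mathcal C$ and all $1\le h\le H$.*
2. *$K^jL\in\mathcal V_S$ for all $0\le j<H$.*

*If $j$ is the least index with $K^jL\notin\mathcal V_S$, then two kernels in $\mathcal C^\circ$ have different risks at horizon $j+1$ from some initial state.*

Append the continuations to the features:

$$G=[\,F,\ L,\ KL,\ \dots,\ K^{H-1}L\,].$$

The members of $\mathcal A$ with the same risks as $K$ through $H$ are those with $XG=KG$. They form an affine subspace of codimension

$$c_H=\sum_e\bigl(\operatorname{rank}G|_{S_e}-\operatorname{rank}F|_{S_e}\bigr).\tag{1}$$

Each condition of the theorem says that $c_H=0$. The complete proof is in Appendix B, and it also gives the following.

**Corollary 3 (Boundary kernels and typical witnesses).** *Theorem 2 holds for every $K\in\mathcal C$. At the first failed index $j$, almost every $P\in\mathcal C$, for Lebesgue measure on $\mathcal A$, satisfies $P^{j+1}L\ne K^{j+1}L$.*

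**A four-state example.** The source paper's Appendix B.2 uses states $00,10,01,11$, loss $L=(0,\frac12,\frac12,1)^\top$, and

$$K=(1-\zeta)\begin{pmatrix}0&1&0&0\\0&1&0&0\\ \frac12&0&0&\frac12\\0&0&0&1\end{pmatrix}+\frac\zeta4\mathbf 1\mathbf 1^\top,\qquad 0<\zeta<1.$$

Supports are full, and the features span the three-dimensional space of functions of the error count. Thus $\dim\mathcal A=4$. Both $L$ and $KL=(\frac12,\frac12,\frac12,1-\frac\zeta2)^\top$ lie in that space, whereas $(K^2L)(01)-(K^2L)(10)=(1-\zeta)^2/4$. Hence $c_2=0$ and $c_3=4$. All compatible kernels agree for two steps, and *every* compatible $P\ne K$ has $P^3L\ne K^3L$.

### 4.3 A fixed initial law adds a travel time

The source paper observes that necessity can fail for one initial law $\mu$, since the chain may never visit an offending row. It proves a fixed-law criterion only for strictly positive kernels. The general case has an exact answer.

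Draw an edge $e\to y$ whenever $y\in S_e$. Let $\rho(e)$ be the length of a shortest path from the support of $\mu$ to $e$. Let $f(e)$ be the least $j\ge0$ with $(K^jL)|_{S_e}\notin\operatorname{col}(F|_{S_e})$. Either quantity is $\infty$ when no such path or index exists.

**Theorem 4 (First ambiguous horizon for one initial law).** *Let $K\in\mathcal C^\circ$ and*

$$h_*=1+\min_e\{\rho(e)+f(e)\}.$$

*The risk $\mu P^hL$ is constant over $P\in\mathcal C$ for every $h<h_*$. If $h_*$ is finite, some $P\in\mathcal C^\circ$ has $\mu P^{h_*}L\ne\mu K^{h_*}L$.*

The proof is in Appendix C. If $\mu$ charges every state, then $\rho=0$, so one scalar risk sequence becomes ambiguous exactly when the risk vectors do. If $K$ is strictly positive, then $f$ is constant and $\min_e\rho(e)=0$. This recovers the criterion in the source paper's Theorem 5.

## 5 Discussion

Supported identification is a question about redundant linear equations. The test fixes the first $H$ risk vectors exactly when testing the first $H$ continuations would add no constraint. Nonnegativity enters only through the fact that the compatible kernels contain a nonempty open part of $\mathcal A$.

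The linearization requires agreement at every horizon up to $H$, and does not describe agreement at horizon $H$ alone. Rank also does not measure the size of a risk gap or the effect of sampling error. The source paper's quantitative and statistical results address those separate questions.

## AI USE STATEMENT

An AI system wrote this note, including its proofs. They have not been formally verified or independently reviewed.

## A Comparison with the earlier proof

The source proves sufficiency by choosing feature coefficients in each row and carrying them through an induction. For necessity, it selects a failed row and projects a continuation onto an orthogonal complement. It extends the residual by zero, checks normalization and moments, chooses a step that preserves positivity, and evaluates the gap between two perturbed kernels.

Appendix B replaces these steps with one codimension. It uses two elementary facts:

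- A consistent linear system of rank $r$ in $n$ unknowns has an affine solution space of dimension $n-r$.
- In a finite-dimensional real affine space, an affine subspace of codimension zero is the whole space. One of positive codimension has empty interior and measure zero.

The first fact does the job that orthogonal complements do in the source, so the saving is in construction and does not come from a stronger tool. The source's construction additionally gives a formula for the gap of its particular pair. That formula is not part of Theorem 2, and our count does not produce it.

The telescoping identity in Appendix C is standard, and the source uses it for its approximate bound. Appendix D uses a bound of Fréchet (1935) type and equally spaced points as in systematic sampling (Madow, 1949). Its two endpoint mechanisms, a common shock and avoidance of the all-error state, are those of the source.

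## B The dimension count

**Proof of Theorem 2.** Let $G=[F,L,KL,\dots,K^{H-1}L]$. A matrix $X$ satisfies $X^hL=K^hL$ for all $1\le h\le H$ exactly when it sends $K^jL$ to $K^{j+1}L$ for all $0\le j<H$. So the members of $\mathcal A$ that match $K$ through horizon $H$ form the affine subspace

$$\mathcal B=\{X\in\mathcal A:\ XG=KG\}\ni K.$$

Row $e$ has $|S_e|-\operatorname{rank}F|_{S_e}$ free parameters in $\mathcal A$ and $|S_e|-\operatorname{rank}G|_{S_e}$ in $\mathcal B$. Hence $\mathcal B$ has codimension $c_H$ as in (1). Appending columns preserves rank exactly when they lie in the existing column span, so $c_H=0$ is condition 2.

If $c_H=0$, then $\mathcal B=\mathcal A\supseteq\mathcal C$, and condition 1 holds. If $c_H>0$, then $\mathcal B$ omits some $P$ in the nonempty open set $\mathcal C^\circ$, and condition 1 fails.

At the first failed index $j$, take $H=j+1$. This $P$ matches $K$ through horizon $j$ by the equivalence, so $P,K\in\mathcal C^\circ$ differ at horizon $j+1$. □

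**Proof of Corollary 3.** The equivalence used $K\in\mathcal C^\circ$ only to know that $\mathcal C^\circ$ is nonempty. Effective supports already ensure this: for each allowed entry choose a compatible kernel that is positive there, and average these kernels.

Thus, for any compatible $K$ with first failed index $j$, the class $\mathcal C$ first disagrees at horizon $j+1$. Every $K'\in\mathcal C^\circ$ defines the same class and so has the same first failed index. Theorem 2 applied to $K'$ supplies the interior pair.

Finally, with $H=j+1$, the compatible kernels satisfying $P^{j+1}L=K^{j+1}L$ all lie in $\mathcal B$, which has measure zero in $\mathcal A$. □

## C One initial law

**Proof of Theorem 4.** Write $P_e$ for row $e$ of $P\in\mathcal C$. The telescoping sum $P^h-K^h=\sum_{t+j=h-1}P^t(P-K)K^j$, over $t,j\ge0$, gives

$$\mu P^hL-\mu K^hL=\sum_e\ \sum_{t+j=h-1}(\mu P^t)(e)\,\cdot\,(P_e-K_e)K^jL.\tag{2}$$

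The first factor vanishes for $t<\rho(e)$. The second vanishes for $j<f(e)$, because $P_e-K_e$ is supported in $S_e$ and annihilates $F$. Every term is therefore zero when $h<h_*$.

Suppose $h_*$ is finite, and let $e$ attain the minimum. Consider the affine space of row vectors $x$ supported in $S_e$ with $xF=K_eF$. By the definition of $f(e)$, the extra equation

$$xK^{f(e)}L=K_eK^{f(e)}L$$

raises the rank, so it cuts out a proper affine subspace. The rows positive on $S_e$ form an open set containing $K_e$, so one of them violates the equation. Substitute it for row $e$ of $K$ to obtain $P\in\mathcal C^\circ$.

At $h=h_*$, the only remaining term of (2) has this $e$, with $t=\rho(e)$ and $j=f(e)$. Its first factor is positive, since $P$ is positive along a shortest path to $e$. Its second factor is nonzero by the choice of row. □

## D The marginal interval

**Proof of Theorem 1.** Let $r_t$ be the risk at time $t$ and $a_t$ the probability of the all-ones state. The marginal table and the inequality $\prod_i e_i\le L(e)$ give

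$$r_{t+1}=\epsilon+(b-\epsilon)a_t,\qquad 0\le a_t\le r_t,\qquad r_0=0.$$

Hence $\epsilon\le r_H\le\epsilon\sum_{t<H}(b-\epsilon)^t$, which is the stated interval.

For attainment, fix $\theta\in[0,1]$. At input $e$, draw $U$ uniformly from $[0,1)$. For $i=0,\dots,d-1$, set output bit $i$ to one when

$$(U+\theta i/d)\bmod 1\ <\ \epsilon+(b-\epsilon)\prod_\ell e_\ell.$$

Each shifted point is uniform, so this stationary kernel has the required marginals.

At $\theta=0$ all bits coincide. Then $a_t=r_t$ for every $t$, which gives the upper endpoint. At $\theta=1$, one of the $d$ points is at least $(d-1)/d\ge\epsilon$. The all-ones state is then never entered, so $a_t=0$ and $r_H=\epsilon$.

Changing $\theta$ by $\delta$ alters each bit with probability at most $2|\delta|$. The kernel, and therefore $r_H$, is continuous in $\theta$, so every intermediate value is attained. □
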